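\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\KL}{\mathsf{D}}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The Finite Field Multi-Way Relay Channel with Correlated Gaussian Sources: Exact Rates at Small Distortion for Two Classes of Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Three or more users observe jointly Gaussian sources and exchange them, under mean-square distortion, through a relay whose uplink is a noisy finite field adder. The minimum number of channel uses per source symbol is found exactly, for every nonsingular covariance matrix and every sufficiently small distortion, when the users must agree on estimates of equal relative accuracy. Without agreement, it is found for a family of small distortion targets that includes equal targets for equicorrelated sources. The results assume noise with full support and distinct shifts. They hold without feedback when no downlink has less capacity than the uplink, and with feedback when all links have equal capacity. Berger--Tung quantization followed by functional-decode-forward is optimal in these cases, although it does not meet the cut-set bound. With agreement, correlated sources and small distortion, it is strictly suboptimal whenever some downlink has less capacity than the uplink. For three equicorrelated users and noiseless links, the solution covers all distortions when the correlation lies between $1/\sqrt2-1$ and $1/\sqrt2$.
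\end{abstract}

\section{Introduction}

This paper treats the lossy exchange of correlated Gaussian sources over the finite field multi-way relay channel (MWRC). Each of $L\ge3$ users wants an estimate of every source, and the users are connected only through a relay. For two classes of channels, we determine the smallest number of channel uses per source symbol at small distortion.

Ong et al.~\cite{ong11} motivated the MWRC with correlated sources by weather stations that share measurements through a satellite. They asked when a standard source code, followed by functional-decode-forward (FDF) channel coding, is optimal. Physical measurements are real numbers, so in that application the question concerns lossy reconstruction.

In the lossless setting, FDF achieves capacity for independent messages~\cite{ongcap}. For correlated discrete sources, the minimum rate was obtained for several classes in~\cite{ong11,ong13,ongtimo}, building on the noiseless problem of Wyner et al.~\cite{www}. In all these results the converse is the cut-set bound.

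In the lossy setting, two users with a relay were studied by Su and El Gamal~\cite{su} and by Timo et al.~\cite{tgk}. With three users, each receiver must recover two correlated sources that are encoded at different places. The problem then resembles Gaussian multiterminal source coding. When the encoders have separate noiseless links and do not interact, Berger--Tung (BT) coding~\cite{berger} is optimal for two encoders, as shown by Wagner et al.~\cite{wtv}. For more encoders it is optimal under further conditions, including small distortion~\cite{wcw,wc}. These are the results closest to ours.

Their converses use the fact that each received message depends on one source only. An adder destroys this property, and the loss can matter. Forwarding sums can beat BT coding when a linear function is wanted~\cite{kp}, and uncoded transmission can beat separate coding when Gaussian sources are sent over a Gaussian adder~\cite{lt}. In the MWRC, moreover, the relay can process what it hears, and the users can react to its broadcast.

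We show that, at small distortion and on our two classes of channels, none of these possibilities lowers the rate at all. The main step is a new converse. It shows that an efficient code makes the noiseless sum of the channel inputs nearly decodable, with an error \emph{linear} in the rate that the code wastes. A small amount of extra information then restores the product structure used in~\cite{wtv,wcw}. To our knowledge, this gives the first exact rates for the finite field MWRC with correlated sources that lie strictly above the cut-set bound. We also show that the same scheme stops being optimal once the uplink has spare capacity.

\section{Main Results}

\subsection{Source and Channel Models}

Node $0$ is the relay and nodes $1,\dots,L$ are the users, with $L\ge3$. The source tuple $W=(W_1,\dots,W_L)$ is zero-mean Gaussian with covariance $K\succ0$. We scale the sources so that $K_{jj}=1$, and write $P=K^{-1}$. There are $m$ independent tuples, and user $j$ observes $\bs W_j\in\mathbb R^m$.

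The channel is that of~\cite{ong11}. Over a field $\F$ with $q$ elements,
\[
Y_0=X_1+\dots+X_L+N_0,\qquad Y_i=X_0+N_i\quad(1\le i\le L).
\]
The noise is independent across nodes and channel uses, and independent of the sources. Logarithms are natural. The link capacities $C_j=\log q-H(N_j)$ are assumed positive.

A code uses the channel $n$ times and has \emph{rate} $n/m$. The input $X_0[t]$ is a function of $Y_0^{t-1}$, and $X_j[t]$ is a function of $(\bs W_j,Y_j^{t-1})$. The code is \emph{restricted} if it uses no feedback, that is, if $X_j[t]$ depends on $\bs W_j$ alone. From $(\bs W_i,\bs Y_i)$, user $i$ forms an estimate $\widehat{\bs W}^{(i)}$ of all the sources. We consider two requirements on a sequence of codes.
\begin{itemize}
\item \emph{Individual targets} $(D_{ij})$: $\frac1m\E\|\bs W_j-\widehat{\bs W}^{(i)}_j\|^2\le D_{ij}$ for all $i\ne j$.
\item \emph{Agreement at distortion} $D$: $\frac1m\E\|\bs W_j-\widehat{\bs W}^{(i)}_j\|^2\le D$ for all $i,j$, and $\frac1m\E\|\widehat{\bs W}^{(i)}-\widehat{\bs W}^{(l)}\|^2\to0$ for all $i,l$.
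\end{itemize}
The second is a mean-square form of common reconstruction~\cite{steinberg,tgk}. A number $\kappa$ is \emph{achievable} if some sequence of codes meets the requirement with $\limsup n/m\le\kappa$. The infimum of achievable numbers is $\kappa^*$.

\subsection{Definitions}

A noise law is \emph{regular} if it has full support and no nonzero shift leaves it unchanged. Over a prime field, every nonuniform law with full support is regular. Our two classes are the following.
\begin{itemize}
\item \emph{Class R}: codes are restricted, $N_0$ is regular, and $C_0\le\min_{i\ge1}C_i$.
\item \emph{Class F}: feedback is allowed, $C_0=C_1=\dots=C_L$, and the noise terms are either all regular or all zero.
\end{itemize}

For a matrix $Q$, let $Q_{-i}$ be $Q$ without row and column $i$, let $\off Q$ be $Q$ with its diagonal set to zero, and let $\|Q\|$ be the Frobenius norm. Relative entropy is $\KL$ and Hamming distance is $d_{\rm H}$.

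Let $\Lambda=\diag(\lambda_1,\dots,\lambda_L)\succ0$, and let $U_j$ be $W_j$ plus independent Gaussian noise of variance $1/\lambda_j$. Define
\[
R_i(\Lambda)=I(W;U|W_i)=\frac12\log\frac{\det(P+\Lambda)_{-i}}{\det P_{-i}},\qquad
D_{ij}(\Lambda)=\operatorname{Var}(W_j|U,W_i)=\big[((P+\Lambda)_{-i})^{-1}\big]_{jj}.
\]
We write BT-FDF for the scheme that quantizes $W_j$ to $U_j$ and exchanges the results losslessly.

For small $D$, the implicit function theorem gives a diagonal $\Lambda_D$, with $D\Lambda_D\to I$ as $D\to0$, such that all diagonal entries of $(P+\Lambda_D)^{-1}$ equal $D$. Since $\det Q_{-i}=(Q^{-1})_{ii}\det Q$, all the numbers $R_i(\Lambda_D)$ equal
\[
R(D)=\tfrac12\log\big[D\det(I+K\Lambda_D)\big].
\]

\subsection{Main Results}

\begin{theorem}[Agreement]\label{th:agree}
For every $K$ and every channel there is $D_0>0$ such that the following hold for agreement at any distortion $D\in(0,D_0]$.
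\begin{enumerate}
\item[(i)] In Classes R and F, $\kappa^*=R(D)/C_0$.
\item[(ii)] If $K\ne I$ and $C_0>\min_{i\ge1}C_i$, then restricted codes achieve a rate strictly below the BT-FDF rate $R(D)/\min_{i\ge1}C_i$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Individual targets]\label{th:indiv}
For every $K$ and every channel in Class R or F there is $\lambda_0$ with the following property. Let $\Lambda\succeq\lambda_0I$ be diagonal, and let user $i$ maximize $R_i(\Lambda)$. If $D_{ij}=D_{ij}(\Lambda)$ for this user, and $D_{lj}\ge D_{lj}(\Lambda)$ for every other user $l$, then $\kappa^*=R_i(\Lambda)/C_0$.
\end{theorem}

Suppose that all pairs of sources have correlation $\rho$. Taking $\Lambda=\lambda I$ then covers every small common target $D_{ij}=D$. For three users the answer is
\begin{equation}\label{eq:three}
\kappa^*=\frac1{2C_0}\log\left[\frac{(1-\rho)^2(1+2\rho)}{2D^2}\left(1+\sqrt{1+\frac{4\rho^2D^2}{(1-\rho)^2(1+2\rho)^2}}\right)\right].
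\end{equation}

\begin{theorem}[Three users]\label{th:three}
Let $L=3$, let all links be noiseless, and allow feedback. The conclusion of Theorem~\ref{th:indiv} holds for every diagonal $\Lambda\succ0$ such that the two users $j,l$ other than $i$ satisfy
\[
|P_{jl}|\le(\sqrt2-1)\sqrt{(P_{jj}+\lambda_j)(P_{ll}+\lambda_l)}.
\]
In particular, if $1/\sqrt2-1\le\rho\le1/\sqrt2$, then \eqref{eq:three} holds on the whole range $0<D<1-\rho^2$.
\end{theorem}

\begin{remark}
At small $D$, the cut-set bound has $R_{\rm cut}(D)=\frac12\log(\det K/D^{L-1})$ in place of $R(D)$. By Hadamard's inequality,
\begin{equation}\label{eq:gap}
R(D)-R_{\rm cut}(D)=\tfrac12\log\big[D^L\det(P+\Lambda_D)\big]>0\qquad\text{if }K\ne I.
\end{equation}
Likewise, \eqref{eq:three} exceeds the cut-set bound at small $D$ if $\rho\ne0$.
\end{remark}

Table~\ref{tab} summarizes Theorem~\ref{th:agree}. We do not determine $\kappa^*$ in its last row, for arbitrary individual targets, or for large distortions on noisy links.

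\begin{table}[h]
\centering
\caption{BT-FDF for Agreement at Small Distortion ($K\ne I$, Regular Noise)}\label{tab}
\begin{tabular}{|l|c|c|}
\hline
Channel & Restricted codes & Feedback allowed\\ \hline\hline
$C_0=C_1=\dots=C_L$ & optimal & optimal\\
$C_0\le\min_{i\ge1}C_i$, not all equal & optimal & open\\
$C_0>\min_{i\ge1}C_i$ & suboptimal & suboptimal\\ \hline
\end{tabular}
\end{table}

Section~\ref{sec:cond} derives necessary conditions and sufficient conditions. Section~\ref{sec:match} compares them.

\section{Conditions for Achievability}\label{sec:cond}

\subsection{Necessary Conditions for Achievability}

Fix a code and a user $i$. Put $k=L-1$, $\bs V=(\bs W_j)_{j\ne i}$ and $B=P_{-i}$. Given $\bs W_i$, each sample of $\bs V$ has covariance $B^{-1}$. Let $\widehat{\bs V}$ be any square-integrable function of $(\bs W_i,\bs Y_i)$. Define its error matrix and its \emph{excess rate} by
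\[
\Sigma=\frac1m\sum_{t=1}^m\E\big[(V[t]-\widehat V[t])(V[t]-\widehat V[t])^{\mathsf T}\big],\qquad
s=\frac nm\,C_0+\frac12\log\det(B\Sigma).
\]
For BT quantization, $\Sigma^{-1}-B$ is diagonal. The next theorem says that any departure from this form costs excess rate in direct proportion.

\begin{theorem}\label{th:nec}
We always have $\Sigma\succ0$ and $s\ge0$. Suppose further that
\begin{enumerate}
\item[(a)] $N_0=0$; or
\item[(b)] all noise terms are regular and $C_i\le C_0$; or
\item[(c)] $N_0$ is regular and the code is restricted.
\end{enumerate}
There are $c,\eta>0$, depending only on $L$ and the noise laws, such that every diagonal $\Psi\succ0$ with $\|P\|\|\Psi\|^2\le\eta$ and $\|\Psi^{-1}\Sigma\Psi^{-1}-I\|\le\eta$ satisfies
\[
\|\Psi\,\off(\Sigma^{-1}-B)\,\Psi\|\le c\,s.
\]
\end{theorem}

In this subsection all constants, including those in $O(\cdot)$, depend only on $L$ and the noise laws. Let $\bs Z=(\bs Y_1,\dots,\bs Y_L)$, $\Pi=(\bs W_i,\bs Y_0,\bs Z)$ and $\sigma=ms$.

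Given all the sources, the outputs and the noise determine each other. Hence
\begin{equation}\label{eq:noise}
H(\bs Y_0,\bs Z|\bs W)=n\sum_{j=0}^LH(N_j).
\end{equation}
Since $\bs Y_0$ determines $\bs X_0$, we also have $H(\bs Y_0,\bs Z)\le n\log q+n\sum_{j\ge1}H(N_j)$. So $I(\bs V;\Pi|\bs W_i)\le nC_0$. Together with the Gaussian maximum-entropy bound, this gives
\begin{equation}\label{eq:basic}
\frac m2\log\det(2\pi e\Sigma)-\sigma=h(\bs V|\bs W_i)-nC_0\le h(\bs V|\Pi)\le h(\bs V|\bs W_i,\bs Y_i)\le\frac m2\log\det(2\pi e\Sigma).
\end{equation}
The three inequalities show that $\Sigma\succ0$, and then that $s\ge0$.

Let $\bs S=\bs X_1+\dots+\bs X_L$. Let $\widehat S[t]$ be the most likely value of $S[t]$ given $\Pi$, and put
\[
u=\E\,d_{\rm H}(\bs S,\widehat{\bs S}).
\]
We first prove that $u=O(\sigma)$. In case (a), $u=0$. In the other cases we use that $u\le\E\,d_{\rm H}(\bs S,\bs S')$ when $\bs S'$ is a conditionally independent copy of $\bs S$ given $\Pi$. Write $p$ for the law of $N_0$ and $p_x$ for the law of $x+N_0$.

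\begin{lemma}\label{le:two}
Let $N_0$ be regular. Let $\bs Y$ be random in $\F^n$, and let a random variable $F$ determine $\bs S,\bs S'\in\F^n$. Suppose that each of $\bs Y-\bs S$ and $\bs Y-\bs S'$ has law $p^{\otimes n}$ and has mutual information at most $\iota$ with $F$. Then $\E\,d_{\rm H}(\bs S,\bs S')\le c_0\iota$ for a constant $c_0$.
\end{lemma}

\begin{IEEEproof}
Let $\mu_t$ be the law of $Y[t]$ given $F$. The entries of $\bs Y-\bs S$ are independent, so
\[
\sum_t\E\,\KL(\mu_t\|p_{S[t]})=\sum_tI(Y[t]-S[t];F)\le\iota,
\]
and likewise for $\bs S'$. Pinsker's inequality and the triangle inequality give
\begin{equation}\label{eq:pinsker}
\KL(\mu\|p_x)+\KL(\mu\|p_{x'})\ge\tfrac14\|p_x-p_{x'}\|_1^2
\end{equation}
for every $\mu$. By regularity, the right side is bounded below by a positive constant when $x\ne x'$.
\end{IEEEproof}

In case (b), the downlink has almost no room to carry information about the uplink noise.

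\begin{lemma}\label{le:fb}
In case (b), $u=O(\sigma)$.
\end{lemma}

\begin{IEEEproof}
Consider one downlink use with an arbitrary input law, and let $X_0'$ be an independent copy of $X_0$. Convexity of relative entropy and full support give $I(X_0;Z)=O(\Pr\{X_0\ne X_0'\})$. Inequality \eqref{eq:pinsker} for the noise $N_i$, with $\mu$ the law of $Y_i$, gives $\Pr\{X_0\ne X_0'\}=O(I(X_0;Y_i))$. So $I(X_0;Z)\le c'I(X_0;Y_i)$ for a constant $c'$ and all input laws.

The pair $(\bs W,\bs Z)$ determines $\bs S$. By \eqref{eq:noise},
\begin{align*}
I(\bs N_0;\bs W,\bs Z)&=H(\bs Z|\bs W)-n\sum_{j\ge1}H(N_j)=\sum_tI(X_0[t];Z[t]\,|\,\bs W,Z^{t-1})\\
&\le c'\sum_t\big[H(Y_i[t]\,|\,\bs W,Z^{t-1})-H(N_i)\big]\le c'\big[H(\bs Y_i|\bs W)-nH(N_i)\big]\\
&\le c'\big[nC_i-I(\bs V;\bs Y_i|\bs W_i)\big]\le c'\sigma.
\end{align*}
The last step uses \eqref{eq:basic} and $C_i\le C_0$.

Let $\bs V'$ be a conditionally independent copy of $\bs V$ given $\Pi$. Let $\bs S'$ be the input sum computed from $(\bs W_i,\bs V',\bs Z)$, and put $F=(\bs W,\bs V',\bs Z)$. By \eqref{eq:basic},
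\[
I(\bs N_0;\bs V'|\bs W,\bs Z)\le I(\bs Y_0,\bs V;\bs V'|\bs W_i,\bs Z)=I(\bs Y_0;\bs V|\bs W_i,\bs Z)\le\sigma.
\]
Thus $I(\bs Y_0-\bs S;F)\le(c'+1)\sigma$. Exchanging $\bs V$ and $\bs V'$ gives the same bound for $\bs Y_0-\bs S'$, and Lemma~\ref{le:two} applies.
\end{IEEEproof}

In case (c), the downlinks may be noiseless, so a different argument is needed. We join two posterior samples by a path of small steps. Each step changes $\bs S$ by an amount quadratic in the step size, up to an error of order $\sigma$. The path is a quarter circle in Gaussian space, a device used for noise sensitivity by Kindler and O'Donnell~\cite{ko}. We also use Talagrand's inequality~\cite{tal}: a random vector with law $\mu$ can be coupled to a standard Gaussian vector with mean squared distance at most $2\KL(\mu\|\mathcal N(0,I))$.

\begin{lemma}\label{le:res}
In case (c), $u=O(\sigma)$.
\end{lemma}

\begin{IEEEproof}
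For a restricted code, $\bs Z$ is independent of the sources given $\bs Y_0$, so we drop $\bs Z$ from $\Pi$. Put $\nu=km$. Let $T\in\mathbb R^\nu$ be obtained by multiplying each sample of $\bs V$ by $\Sigma^{-1/2}$, and let $\widehat T=\E[T|\Pi]$. Then $\E\|T-\widehat T\|^2\le\nu$, and \eqref{eq:basic} gives
\begin{equation}\label{eq:near}
h(T|\Pi)\ge\frac\nu2\log(2\pi e)-\sigma,\qquad \E\,\KL\big(\mathrm{Law}(T|\Pi)\,\|\,\mathcal N(\widehat T,I)\big)\le\sigma.
\end{equation}
Define $\overline T=\E[\widehat T|T,\bs W_i]$ and $a=\E\|\widehat T-\overline T\|^2$.

\emph{Step 1: bounding $a$ by $u$.} Pass $\bs S$ through an independent copy of the uplink noise to obtain $\bs Y_0'$. Let $\widehat T'$ be the function $\widehat T$ evaluated at $(\bs W_i,\bs Y_0')$, and let $\widehat T''=\E[T|\Pi,\bs Y_0']$. Given the sources, $\widehat T$ and $\widehat T'$ are independent with the same law. By symmetry,
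\[
2a=\E\|\widehat T-\widehat T'\|^2\le4\,\E\|\widehat T''-\widehat T\|^2.
\]
With $c_1=\max_{x,x'}\KL(p_x\|p_{x'})<\infty$, we have
\[
I(T;\bs Y_0'|\Pi)\le\sum_t\E\,\KL(p_{S[t]}\|p_{\widehat S[t]})\le c_1u.
\]
So the expected relative entropy of $\mathrm{Law}(T|\Pi,\bs Y_0')$ from $\mathcal N(\widehat T,I)$ is at most $c_1u+\sigma$. This relative entropy is at least half the squared distance between the two means. Therefore
\begin{equation}\label{eq:a}
a\le4(c_1u+\sigma).
\end{equation}

\emph{Step 2: the path.} Apply Talagrand's inequality conditionally on $\Pi$. By \eqref{eq:near}, we can write $T=\widehat T+\xi+\epsilon$, where $\xi$ is standard Gaussian and independent of $\Pi$, and $\E\|\epsilon\|^2\le2\sigma$. Since $\E\|\xi+\epsilon\|^2\le\nu$, we have $\E\langle\xi,\epsilon\rangle\le0$.

Fix an integer $r\ge\max\{1,8c_0c_1\}$, and put $\theta=\pi/(2r)$ and $\gamma=\cos\theta$. With $\xi'$ a further independent standard Gaussian vector, let
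\[
\xi_l=\xi\cos l\theta+\xi'\sin l\theta,\qquad 0\le l\le r.
\]
Independently for each $l$, draw $T_l=\widehat T+\xi_l+\epsilon_l$ from the conditional law of $T$ given $(\xi,\Pi)$, evaluated at $(\xi_l,\Pi)$. We identify $T_0$ with $T$. Each $(T_l,\Pi)$ has the law of $(T,\Pi)$. Given $\Pi$, the endpoints $T_0,T_r$ are independent, and all consecutive pairs have the same exchangeable law. Let $\bs S_l$ be the input sum determined by $(T_l,\bs W_i)$.

\emph{Step 3: one step of the path.} Put $\zeta=\xi_1-\gamma\xi_0$. Then
\[
T_1-\gamma T_0-(1-\gamma)\overline T=\zeta+(\epsilon_1-\gamma\epsilon_0)+(1-\gamma)(\widehat T-\overline T).
\]
The vector $\zeta$ is independent of $(\Pi,\xi_0,T_0)$, and $\E\langle\zeta,\epsilon_1\rangle=(1-\gamma^2)\E\langle\xi_1,\epsilon_1\rangle\le0$. So the mean square of the right side is at most $\nu(1-\gamma^2)+16\sigma+2(1-\gamma)^2a$. As $\overline T$ is a function of $(T_0,\bs W_i)$, the maximum-entropy bound and $\log(1+x)\le x$ give
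\[
h(T_1|T_0,\bs W_i)\le\frac\nu2\log\big(2\pi e(1-\gamma^2)\big)+\frac{8\sigma+(1-\gamma)^2a}{1-\gamma^2}.
\]
By data processing, $I(T_0;T_1|\Pi)\le I(\xi_0;\xi_1)=-\frac\nu2\log(1-\gamma^2)$. With \eqref{eq:near},
\[
h(T_1|T_0,\Pi)\ge\frac\nu2\log\big(2\pi e(1-\gamma^2)\big)-\sigma.
\]
Subtract, and use $\sin\theta\ge1/r$ and $\tan(\theta/2)\le1/r$. This yields
\[
I(\bs Y_0;T_1|T_0,\bs W_i)\le9r^2\sigma+a/r^2.
\]
Since $\bs Y_0-\bs S_0$ is independent of $(T_0,\bs W_i)$, the left side equals $I(\bs Y_0-\bs S_0;F)$ for $F=(T_0,T_1,\bs W_i)$. Exchangeability gives the same bound for $\bs S_1$. By Lemma~\ref{le:two}, the triangle inequality and \eqref{eq:a},
\[
u\le\E\,d_{\rm H}(\bs S_0,\bs S_r)\le9c_0r^3\sigma+\frac{c_0a}{r}\le O(\sigma)+\frac u2.
\]
Hence $u=O(\sigma)$.
\end{IEEEproof}

Next, as in~\cite{wtv,wcw}, we add an observation that makes the sources independent. Let $A=\|P\|I-B\succeq0$, and let $G[t]$ be $A^{1/2}V[t]$ plus independent standard Gaussian noise. Given $(\bs W_i,\bs G)$, the samples of $\bs V$ have the diagonal inverse covariance $B+A$. Put
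\[
\Theta=(\Pi,\bs G),\qquad J=\sum_{j\ne i}h(\bs W_j|\Theta)-h(\bs V|\Theta).
\]
Thus $J$ measures the dependence that the channel creates. The following lemma removes this dependence at a proportional cost.

\begin{lemma}\label{le:dec}
If $N_0$ is zero or regular, there is a random variable $\Omega$ such that the $\bs W_j$, $j\ne i$, are independent given $(\Theta,\Omega)$, and $I(\bs V;\Omega|\Theta)\le kJ+O(u)$.
\end{lemma}

\begin{IEEEproof}
Given $\Theta$, the word $\bs X_i$ is fixed, and $\bs X_j=\bs x_j(\bs W_j)$ for $j\ne i$. This holds with feedback too, because $\Theta$ contains all downlink outputs. The downlink likelihoods do not involve $\bs V$. With $y_t=Y_0[t]-X_i[t]$, the posterior density of $\bs V$ is therefore proportional to
\begin{equation}\label{eq:post}
\prod_{j\ne i}\phi_j(\bs w_j)\;\prod_{t=1}^np\Big(y_t-\sum_{j\ne i}x_{j,t}(\bs w_j)\Big),
\end{equation}
where the $\phi_j$ are Gaussian densities.

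For $j\ne i$, consider the word $\widehat{\bs S}-\sum_{l\ne j}\bs X_l$, with the sum taken over users. Its expected distance from $\bs X_j$ is $u$. It is a function of $\Theta$ and the sources other than $\bs W_j$, so its mutual information with $\bs X_j$ given $\Theta$ is at most $J$. Draw $\bs X_j'$ from the conditional law of this word given $(\bs X_j,\Theta)$, independently for each $j$. Then
\[
I(\bs V;\bs X'|\Theta)\le\sum_{j\ne i}I(\bs X_j;\bs X_j'|\Theta)\le kJ,\qquad \E\,d_{\rm H}(\bs X_j,\bs X_j')=u.
\]
Conditioning on $\bs X'$ multiplies \eqref{eq:post} by one factor for each $\bs w_j$. If $N_0=0$, then $\bs X_j'=\bs X_j$, the second product in \eqref{eq:post} becomes constant, and $\Omega=\bs X'$ suffices.

Now let $N_0$ be regular. For $\alpha\in(0,1)$, put
\[
\omega(x)=(1-\alpha)\mathbf 1\{x=0\}+\frac\alpha q,\qquad \beta=(1-\alpha)^k,\qquad p'=\frac{p-(1-\beta)/q}{\beta}.
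\]
Choose $\alpha$ so small that $p'>0$. Then $p$ is the convolution of $p'$ with $k$ copies of $\omega$. Hence
\[
Q(x''|x,y)=\frac{p'\big(y-\sum_jx_j''\big)\prod_j\omega(x_j''-x_j)}{p\big(y-\sum_jx_j\big)},\qquad x,x''\in\F^k,
\]
is a strictly positive probability kernel. Write $X[t]=(X_j[t])_{j\ne i}$, and draw $X''[t]$ from $Q(\cdot|X[t],y_t)$, independently over $t$. Put $\Omega=(\bs X',\bs X'')$.

The denominators of $Q$ cancel the second product in \eqref{eq:post}, so the posterior given $(\Theta,\Omega)$ factors over $j$. Finally, positivity of $Q$ gives
\[
I(\bs V;\bs X''|\Theta,\bs X')\le\sum_t\E\,\KL\big(Q(\cdot|X[t],y_t)\,\|\,Q(\cdot|X'[t],y_t)\big)=O\Big(\sum_t\Pr\{X[t]\ne X'[t]\}\Big)=O(u).
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:nec}]
Correct $\widehat{\bs V}$ by the linear least-squares estimate of its error from $\bs G-A^{1/2}\widehat{\bs V}$, using the same coefficients for every sample. This gives an estimate from $\Theta$ with error matrix $\overline\Sigma=(\Sigma^{-1}+A)^{-1}$. Also $I(\bs V;\bs G|\Pi)\le\frac m2\log\det(I+A\Sigma)$. So \eqref{eq:basic} implies
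\[
h(\bs V|\Theta)\ge\frac m2\log\det(2\pi e\overline\Sigma)-\sigma,\qquad
J\le m(s+\tau),\qquad\text{where }\tau=\frac12\log\frac{\prod_j\overline\Sigma_{jj}}{\det\overline\Sigma}.
\]
Let $\Gamma$ be the error matrix of $\E[\bs V|\Theta,\Omega]$. Then $\Gamma\preceq\overline\Sigma$, and $\Gamma$ is diagonal by Lemma~\ref{le:dec}. Moreover,
\[
\frac m2\log\det(2\pi e\Gamma)\ge h(\bs V|\Theta)-I(\bs V;\Omega|\Theta).
\]
By Lemmas~\ref{le:fb}--\ref{le:dec}, the number $g=\log(\det\overline\Sigma/\det\Gamma)$ is thus $O(s+\tau)$. The eigenvalues of $\overline\Sigma^{-1}\Gamma$ are at most $1$ and have product $e^{-g}$. Consequently $0\preceq\overline\Sigma-\Gamma\preceq g\overline\Sigma$.

Now change coordinates from $V$ to $\Psi^{-1}V$. This preserves $g$, $\tau$ and diagonality, and the hypotheses give $\overline\Sigma=I+O(\eta)$. Put $z=\|\off\overline\Sigma\|$, so that $z=O(\eta)$ and $\tau=O(z^2)$. Since $\Gamma$ is diagonal,
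\[
z=O(g)=O(s+z^2).
\]
For small enough $\eta$ this forces $z=O(s)$. As $A+B$ is diagonal, $\off(\Sigma^{-1}-B)=\off\overline\Sigma^{-1}$, and this matrix has norm $O(z)$.
\end{IEEEproof}

\subsection{Sufficient Conditions for Achievability}

\begin{theorem}\label{th:suf}
Let $\Lambda\succ0$ be diagonal. Restricted codes achieve every
\[
\kappa>\max_i\frac{R_i(\Lambda)}{\min\{C_0,C_i\}}
\]
for the targets $D_{ij}(\Lambda)$. If $\Lambda=\Lambda_D$, the same rates are achievable for agreement at distortion $D$.
\end{theorem}

We begin with a lossless exchange lemma. It combines computation of a sum by a linear code~\cite{ng,ongcap} with Tuncel's joint decoding on the downlink~\cite{tuncel}. The variables $M_j'$ and $M_0$ are needed only in Section~\ref{sec:spare}. Elsewhere they are constants.

\begin{lemma}\label{le:ex}
Consider any memoryless source $(W_1,\dots,W_L)$. For $1\le j\le L$, let $M_j,M_j'$ be discrete functions of $W_j$ with finite entropy. Let $M=(M_1,\dots,M_L)$, and let $M_0$ be a function of $(M_1',\dots,M_L')$. Restricted codes of rate at most $\kappa$ deliver $(M_0,M)$ to all users, with vanishing block error probability, if for every $i$
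\[
\kappa C_0>H(M|W_i)+\sum_jH(M_j'),\qquad \kappa C_i>H(M_0,M|W_i).
\]
\end{lemma}

\begin{IEEEproof}
Take $m$ source symbols, a block length $n$ with $n/m$ slightly below $\kappa$, and a small $\delta>0$. In separate parts of the block, each user sends $\bs M_j'$ to the relay by a point-to-point code, and the relay computes $\bs M_0$.

Let $f_1,\dots,f_L$ be independent uniformly random maps into $\F^r$, where $r$ is the least integer with $r\log q\ge m(\max_iH(M|W_i)+2\delta)$. In the rest of the block, user $j$ sends $f_j(\bs M_j)$ with a common linear code. Linear codes achieve $C_0$~\cite{ongcap}, so the relay can decode $\sum_jf_j(\bs M_j)$. It broadcasts a uniformly random word of length $n$, indexed by this sum and $\bs M_0$.

User $i$ lists the pairs $(\bs m_0,\bs m)$ with
\[
\Pr\{\bs m|\bs W_i\}\ge e^{-m(H(M|W_i)+\delta)},\qquad \Pr\{\bs m_0,\bs m|\bs W_i\}\ge e^{-m(H(M_0,M|W_i)+\delta)}.
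\]
It accepts a listed pair if the downlink noise word implied by that pair has probability at least $e^{-n(H(N_i)+\delta)}$. The true pair is accepted with probability tending to one.

A false pair can have the true index only if $\bs m_0=\bs M_0$, and then it does so with probability $q^{-r}$. A pair with a different index is accepted with probability at most $e^{-n(C_i-\delta)}$. So the probability of accepting a false pair is at most
\[
e^{m(H(M|W_i)+\delta)}q^{-r}+e^{m(H(M_0,M|W_i)+\delta)-n(C_i-\delta)}\to0.
\]
Fix a realization of the random maps and words whose error probability vanishes. To make the relay causal, send $b$ such blocks in $b+1$ slots, with the relay one slot behind. A large fixed $b$ keeps the rate below $\kappa$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:suf}]
Increase all $\lambda_j$ slightly, so that the rate and distortion requirements hold strictly.

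We use the strong functional representation lemma~\cite{li}. For random vectors $X,U$ with $I(X;U)<\infty$, it provides a seed $\Xi$, independent of $X$, such that $U$ is a function of $(X,\Xi)$ and $H(U|\Xi)\le I(X;U)+\log(I(X;U)+1)+O(1)$. If $\Xi$ is independent of $(X,F)$, it follows that
\begin{equation}\label{eq:sfrl}
H(U|\Xi,F)=H(U|\Xi)-I(U,\Xi;F)\le I(X;U|F)+\log(I(X;U)+1)+O(1).
\end{equation}
Apply this to $\ell$ copies of each pair $(W_j,U_j)$, with independent seeds $\Xi_j$ and with $F=(W_i^\ell,U_1^\ell,\dots,U_{j-1}^\ell)$. The chain rule gives
\[
H(U^\ell|\Xi_1,\dots,\Xi_L,W_i^\ell)\le\ell R_i(\Lambda)+O(\log\ell).
\]
The estimates $\E[W|U,W_i]$ meet the individual targets. The common estimate $\E[W|U]$ has error covariance $(P+\Lambda)^{-1}$.

Only finitely many entropies and distortions are averaged over the seeds. By Carath\'eodory's theorem, time sharing among finitely many seed values approximates all of them at once. This gives deterministic quantizers, whose outputs are exchanged by Lemma~\ref{le:ex}. Clip the estimates at a large fixed level. This changes the distortions by an arbitrarily small amount, and makes the contribution of decoding errors to distortion and disagreement vanish.
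\end{IEEEproof}

\section{Necessary and Sufficient Conditions}\label{sec:match}

Theorem~\ref{th:nec} bounds the cost of leaving the BT form. We now show that, at small distortion, the benefit is smaller than the cost. For $0\le\alpha\le1/3$ and $\Sigma\succ0$, put
\[
\Phi_\alpha(\Sigma)=\log\det\Sigma-\alpha\sum_j\log\Sigma_{jj}.
\]
Differences of $\Phi_\alpha$ do not change when the coordinates are rescaled. Also, $\Phi_\alpha(\Sigma)$ is the sum of $(1-\alpha)\sum_j\log\Sigma_{jj}$ and the log-determinant of the correlation matrix of $\Sigma$. Both terms are nonpositive if all $\Sigma_{jj}\le1$. Hence, along any sequence of matrices,
\begin{equation}\label{eq:close}
\Sigma_{jj}\le1\ \text{for all }j,\quad\Phi_\alpha(\Sigma)\ge\Phi_\alpha(\Sigma_*),\quad\Sigma_*\to I\qquad\Longrightarrow\qquad\Sigma\to I.
\end{equation}

\begin{lemma}\label{le:mat}
For each dimension and each $c>0$ there is $\eta'>0$ with the following property. Let $\Sigma,\Sigma_*$ be symmetric and within $\eta'$ of $I$, with $\Sigma_{jj}\le(\Sigma_*)_{jj}$ for all $j$. If $\|\off(\Sigma^{-1}-\Sigma_*^{-1})\|\le cs$, then $\Phi_\alpha(\Sigma)-\Phi_\alpha(\Sigma_*)\le s$.
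\end{lemma}

\begin{IEEEproof}
Put $\Delta=\Sigma-\Sigma_*$ and $\delta=-\operatorname{tr}\Delta$. The diagonal of $\Delta$ is nonpositive, so its norm is at most $\delta$. Since $\Sigma^{-1}-\Sigma_*^{-1}=-\Delta+O(\eta'\|\Delta\|)$, we get $\|\Delta\|\le2(\delta+cs)$ for small $\eta'$. On the segment from $\Sigma_*$ to $\Sigma$, the gradient of $\Phi_\alpha$ is $(1-\alpha)I+O(\eta')$. For small enough $\eta'$, therefore,
\[
\Phi_\alpha(\Sigma)-\Phi_\alpha(\Sigma_*)\le-\tfrac23\delta+O(\eta')(\delta+cs)\le s.
\]
\end{IEEEproof}

In Classes R and F, Theorem~\ref{th:nec} applies to every user, and Theorem~\ref{th:suf} achieves the rates claimed in Section~II. It remains to prove the converses and Theorem~\ref{th:agree}(ii).

\subsection{Individual Targets}

\begin{IEEEproof}[Proof of Theorem~\ref{th:indiv}]
Put $B=P_{-i}$ and $\Sigma_*=(B+\Lambda_{-i})^{-1}$. Suppose that a code meets the targets of user $i$ with $(n/m)C_0<R_i(\Lambda)$. Its error matrix and excess rate then satisfy $\Sigma_{jj}\le(\Sigma_*)_{jj}$ and
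\begin{equation}\label{eq:contra}
\Phi_0(\Sigma)-\Phi_0(\Sigma_*)>2s\ge0.
\end{equation}
Rescale by $\Psi=\diag(\sqrt{D_{ij}})_{j\ne i}$. We have $(P_{jj}+\lambda_j)^{-1}\le D_{ij}\le\lambda_j^{-1}$. So, as $\min_j\lambda_j\to\infty$, the matrix $\Psi$ tends to $0$ and the rescaled $\Sigma_*$ tends to $I$. By \eqref{eq:close}, the rescaled $\Sigma$ tends to $I$ as well, uniformly over all such codes.

For large $\lambda_0$, the hypotheses of Theorem~\ref{th:nec} therefore hold. Since $\off\Sigma_*^{-1}=\off B$, its conclusion supplies the remaining hypothesis of Lemma~\ref{le:mat}. That lemma contradicts \eqref{eq:contra}.
\end{IEEEproof}

For $L=3$, let $r_*$ be the absolute correlation coefficient of $\Sigma_*$. Inverting this $2\times2$ matrix gives
\begin{equation}\label{eq:rstar}
\frac{r_*}{1-r_*^2}=\beta:=|P_{jl}|\sqrt{D_{ij}D_{il}},\qquad\text{so}\qquad\frac1{1-r_*^2}=\frac{1+\sqrt{1+4\beta^2}}2.
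\end{equation}
For equicorrelated sources, $\det B^{-1}=(1-\rho)^2(1+2\rho)$ and $P_{jl}=-\rho/((1-\rho)(1+2\rho))$. This proves \eqref{eq:three}.

\subsection{Agreement}

\begin{IEEEproof}[Proof of Theorem~\ref{th:agree}(i)]
Take a sequence of codes that achieves agreement at distortion $D$ with bounded rate. Along a subsequence, $n/m\to\kappa$ and the users' $L\times L$ error matrices converge. By agreement, they have a common limit $\Sigma$, with $\Sigma_{jj}\le D$. Nonnegativity of the excess rates gives $\det\Sigma_{-i}>0$ for all $i$, so every $\Sigma_{ii}$ is positive.

User $i$ knows the error in its own coordinate. It can therefore use the estimates
\[
\widehat{\bs W}^{(i)}_j+\frac{\Sigma_{ji}}{\Sigma_{ii}}\big(\bs W_i-\widehat{\bs W}^{(i)}_i\big),\qquad j\ne i.
\]
Their error matrices converge to the Schur complement $\Sigma^{(i)}$ of $\Sigma_{ii}$ in $\Sigma$. Since $\det P_{-i}=\det P$, their excess rates converge to
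\[
s_i=\kappa C_0+\tfrac12\big(\log\det P+\log\det\Sigma-\log\Sigma_{ii}\big)\ge0.
\]
In particular $\Sigma\succ0$, and $(\Sigma^{(i)})^{-1}=(\Sigma^{-1})_{-i}$. With $\Sigma_*=(P+\Lambda_D)^{-1}$, the average of the $s_i$ is
\[
\bar s=\kappa C_0-R(D)+\tfrac12\big(\Phi_{1/L}(\Sigma)-\Phi_{1/L}(\Sigma_*)\big).
\]

Suppose that $\kappa C_0<R(D)$. Then $\Phi_{1/L}(\Sigma)-\Phi_{1/L}(\Sigma_*)>2\bar s\ge0$. As $D\to0$, we have $\Sigma_*/D\to I$. By \eqref{eq:close}, the matrices $\Sigma/D$ and $\Sigma^{(i)}/D$ also tend to the identity, uniformly over all such sequences.

For small $D$, apply Theorem~\ref{th:nec} with $\Psi=\sqrt D\,I$ to each user, and pass to the limit along the sequence of codes. This gives
\[
D\,\|\off(\Sigma^{-1}-P)_{-i}\|\le c\,s_i\qquad\text{for all }i.
\]
Because $L\ge3$, every off-diagonal position avoids some index $i$. Hence $D\|\off(\Sigma^{-1}-\Sigma_*^{-1})\|\le cL\bar s$. Lemma~\ref{le:mat}, applied to $\Sigma/D$ and $\Sigma_*/D$, now gives $\Phi_{1/L}(\Sigma)-\Phi_{1/L}(\Sigma_*)\le\bar s$. This is a contradiction.
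\end{IEEEproof}

\subsection{Three Users and Noiseless Links}

\begin{IEEEproof}[Proof of Theorem~\ref{th:three}]
Call the two sources wanted by user $i$ $V_1$ and $V_2$. Rescale them so that both targets equal $1$, and choose signs so that $B_{12}=-\beta$, with $\beta$ as in \eqref{eq:rstar}. The hypothesis says that $r_*\le\sqrt2-1$. Write $h(\bs V|\Pi)=m\log(2\pi e)+\frac m2\log\chi$. Since $nC_0\ge h(\bs V|\bs W_i)-h(\bs V|\Pi)$, it suffices to prove $\chi\le1-r_*^2$.

Define $r$ by $\Sigma_{11}+\Sigma_{22}+2\Sigma_{12}=2(1+r)$. If $r\ge0$, the estimate $\widehat V_2+r(V_1-\widehat V_1)$ of $V_2$ has distortion
\[
(1+r)\Sigma_{22}+r(1+r)\Sigma_{11}-2r(1+r)\le1-r^2.
\]
So each source can be estimated from $\Pi$ and the other source with distortion at most $v=1-\max\{r,0\}^2$. The chain rule gives $\chi\le v$, which settles the case $r\ge r_*$.

Let $r<r_*$. Let $G$ be $\sqrt\beta(V_1+V_2)$ plus independent standard Gaussian noise, so that $V_1,V_2$ are independent given $(W_i,G)$. Let $\bs X$ collect the users' channel inputs. As in \eqref{eq:post}, $\bs V_1$ and $\bs V_2$ are independent given $(\Pi,\bs G,\bs X)$. Let $\Gamma_1,\Gamma_2$ be their minimum distortions given these variables. Linear estimation of $V_1+V_2$ shows that
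\[
\Gamma_1+\Gamma_2\le\frac{2(1+r)}{1+2\beta(1+r)}.
\]
The uplink is noiseless, so $(\bs V_1,\Pi)$ determines $\bs X$. Therefore
\[
h(\bs V_2|\bs V_1,\Pi)=h(\bs V_2|\Pi,\bs G,\bs X)+I(\bs V_2;\bs G|\bs V_1,\Pi)\le\frac m2\log\big(2\pi e\,\Gamma_2(1+\beta v)\big).
\]
Thus $\chi\le\Gamma_2(1+\beta v)$, and likewise with $\Gamma_1$. Averaging gives
\[
\chi\le f(r):=\frac{(1+r)(1+\beta v)}{1+2\beta(1+r)}.
\]
The function $f$ increases on $(-1,0]$. On $[0,r_*]$ it is a product of two positive concave functions, so $\log f$ is concave. By \eqref{eq:rstar},
\[
f(r_*)=1-r_*^2,\qquad(\log f)'(r_*)=\frac{(1-r_*)^2-2r_*^2}{(1-r_*)(1+r_*)^2}\ge0.
\]
Hence $\chi\le f(r)\le1-r_*^2$.

For equicorrelated sources, $r_*\le|\rho|/(1+\rho)$, which is at most $\sqrt2-1$ in the stated range of $\rho$. As $\lambda$ runs over $(0,\infty)$, the target $D_{ij}(\lambda I)$ runs over $(0,1-\rho^2)$.
\end{IEEEproof}

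\subsection{Uplinks with Spare Capacity}\label{sec:spare}

Last, we show that BT-FDF fails to be optimal when the uplink is better than some downlink. The relay uses the spare capacity to learn a few source tuples accurately, and compresses those tuples jointly.

\begin{IEEEproof}[Proof of Theorem~\ref{th:agree}(ii)]
Let $D$ be smaller than the least eigenvalue of $K$. By \eqref{eq:gap}, there is $D'<D$ with $R_{\rm cut}(D')<R(D)$. Let $U'$ be $W$ plus independent Gaussian noise of covariance $\varepsilon I$. Let $U_0$ be $U'$ plus independent Gaussian noise of covariance $(I/D'-P)^{-1}$. As $\varepsilon\to0$,
\[
\operatorname{Cov}(W|U_0)\to D'I,\qquad I(U';U_0|W_i)\to R_{\rm cut}(D').
\]
Fix $\varepsilon>0$ so that $\E[W|U_0]$ has all distortions below $D$ and $R':=\max_iI(U';U_0|W_i)<R(D)$. Put $R''=\sum_jI(W_j;U_j')<\infty$.

Use the quantizers of Theorem~\ref{th:suf} on a fraction $1-\varphi$ of the source tuples. On the rest, user $j$ describes $U_j'$ to the relay, and the relay generates and broadcasts $U_0$. As in the proof of Theorem~\ref{th:suf}, inequality \eqref{eq:sfrl} and time sharing turn these into discrete descriptions $M_j'$ and $M_0$. Up to arbitrarily small terms, $\sum_jH(M_j')$ is at most $R''$ per tuple, and $H(M_0|W_i)$ is at most $R'$ per tuple. By Lemma~\ref{le:ex}, restricted codes achieve every rate above
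\[
\max\left\{\frac{(1-\varphi)R(D)+\varphi R''}{C_0},\ \frac{(1-\varphi)R(D)+\varphi R'}{\min_{i\ge1}C_i}\right\}.
\]
Since $C_0>\min_{i\ge1}C_i$ and $R'<R(D)$, both terms are below $R(D)/\min_{i\ge1}C_i$ for small $\varphi>0$.
\end{IEEEproof}

\end{document}
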